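# Cascade Distillation: From Arbitrary Dynamics to Near-Minimal Linear State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one efficiently find a small linear dynamical system (LDS) that simulates an unknown nonlinear system as well as the best LDS with $k$ states? We show that one can, with no assumption on the dynamics or the inputs. Given input-output trajectories of length $T$, our algorithm runs in polynomial time and returns a stable LDS with $O(k\log^7(kT\Gamma/\varepsilon))$ states. Its rollout error over the whole horizon is within $\varepsilon$ of that of the best $k$-state LDS whose impulse response is bounded by $\Gamma$. The state count is optimal up to the logarithmic factor. It does not depend on the number of channels or trajectories, on a spectral gap, or on any condition number. The algorithm grows a cascade of filter banks, each fitted by least squares to the inputs and to the model's own rollout. The analysis rests on a causal, matrix-valued partition of unity that splits any $k$-state system into single-output pieces of total order $\widetilde O(k)$.

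## 1 Introduction

A linear state-space model is useful when it is small, stable, and accurate when run on its own. Fitting such a model is the output-error problem of system identification [1]. The objective is non-convex, and the standard methods find local optima. When the data come from a nonlinear system, there is also no true linear model to recover.

Galanti, Shah, Fortgang and Hazan [2] proposed to avoid the non-convexity by learning a spectral predictor and distilling it into an LDS. Their theorem bounds one-step error under teacher forcing. The bound involves an observer complexity $Q_\star$ and a distillation condition number $\lambda_{\max}(F)$. They single out rollout error, where the model receives no true outputs, as the most natural open direction.

This paper addresses the following question: *can a polynomial-time algorithm match the rollout error of the best $k$-state LDS on arbitrary data, using only about $k$ states?*

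It can, up to a polylogarithmic factor in the number of states. We build the model one layer at a time and choose the frequency and time scale of each layer from the data. A layer filters both the input and the output of the model built so far. We prove that whenever the current model is worse than some $k$-state LDS, there is a layer that closes a $1/\widetilde O(k)$ fraction of the gap for each state it adds. The gap therefore decays exponentially in the number of states.

### 1.1 Our Contributions

- **A global guarantee for rollout error.** With $O(k\log^7(kT\Gamma/\varepsilon))$ states, a polynomial-time algorithm comes within $\varepsilon$ of the global optimum over $k$-state systems (Theorem 3.1). The optimum is not multiplied by any approximation factor.

- **No structural assumptions.** The data may be nonlinear, noisy or adversarial, and the inputs need not be persistently exciting. The comparator may be marginally stable, non-normal or non-diagonalizable, with arbitrary complex eigenvalues.

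- **A near-minimal explicit model.** The output is a real, stable LDS whose size is independent of the input and output dimensions. Any method needs $(1-\varepsilon)k$ states, and any filter bank fixed in advance needs $(1-\varepsilon)T$ filters (Proposition 4.3).

- **Generalization.** From $\widetilde O(k(d_u+d_y)/\varepsilon^2)$ independent trajectories, the clipped rollouts compete with every $k$-state LDS on new trajectories (Corollary 4.1).

### 1.2 Related Work

**Linear dynamical system identification.** Polynomial-time recovery is known when the data come from a linear system with sufficiently rich inputs [3, 4]. Hardt, Ma and Recht [5] analyze gradient descent in such a well-specified setting and show that extra states weaken the conditions they need. Convex upper bounds on simulation error [6] give stable models, but do not come with a guarantee of the kind proved here.

**Spectral filtering.** Spectral filtering competes with symmetric systems of any dimension [7], and SpectraLDS converts its filters into a recurrence [8]. Extensions to asymmetric and nonlinear systems regress on past true outputs [9, 10, 11, 12], as does online least squares for marginally stable systems [13, 14]. These are guarantees for one-step prediction. The closest work is [2], which composes [10] with [8].

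**Model reduction and sparse methods.** Hankel-norm reduction is tractable [15], but its objective does not depend on the inputs. Globally optimal $H_2$ methods enumerate stationary points [16], and scalar $H_\infty$ approximation is NP-hard [17]. Atomic-norm and greedy pole-selection methods [18, 19] give polynomial rates governed by a coefficient norm. Our state count is polylogarithmic in both the accuracy and the size of the coefficients. To our knowledge, no published polynomial-time method attains the guarantee of Theorem 3.1, even with one input and one output.

**Techniques.** Several ingredients are classical. The layers are Laguerre–Kautz filters [20], grown as in cascade-correlation [21]. The last step of the analysis is the usual one for greedy selection [22], and we diagonalize the comparator using [23]. Our multipliers combine constrained notch filters [24] with rank-one products in the manner of Potapov [25]. Bounded filters that annihilate unknown modes also underlie adaptive signal recovery [26]. Splitting singularities with a partition of unity goes back to Vitushkin [27]. The new ingredient is Theorem 3.2, which makes such a splitting causal and of near-linear total order.

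## 2 Background

### 2.1 Linear systems and rollout error

The data are $M$ trajectories of inputs $u^m_t\in\mathbb R^{d_u}$ and outputs $y^m_t\in\mathbb R^{d_y}$, for $0\le t<T$ with $T\ge2$. For any signal $v$ indexed in this way, put
$$\|v\|^2=\frac1{MT}\sum_{m,t}\|v^m_t\|^2 ,$$
and let $\langle\cdot,\cdot\rangle$ be the corresponding inner product. We scale the data so that $\|u\|,\|y\|\le1$.

An LDS with $k$ states is a real recurrence
$$x_t=Ax_{t-1}+Bu_t,\qquad \hat y_t=Cx_t,\qquad x_{-1}=0\in\mathbb R^k .$$
Its impulse response is $G_t=CA^tB$, and its transfer function is $G(z)=\sum_{t\ge0}G_tz^t$. Any such power series, which we call a *filter*, acts on each trajectory by $(Gu)_t=\sum_{j\le t}G_ju_{t-j}$. Products of filters act by composition. The *rollout error* is
$$\mathcal E(G)=\|y-Gu\|^2 .$$
Our comparator class is
$$\mathcal G(k,\Gamma)=\Big\{G:\ G\text{ is an LDS with at most }k\text{ states and }\sup_{t\ge0}\|G_t\|\le\Gamma\Big\}.$$

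Matrix norms are operator norms, and $O(\cdot)$ hides absolute constants only. For a complex matrix filter $F$ analytic on the closed unit disk, write $\|F\|_\infty=\max_{|z|=1}\|F(z)\|$. Padding a signal with zeros, applying Parseval's identity and truncating gives
$$\|Fv\|\le\|F\|_\infty\|v\| . \tag{2.1}$$
This inequality holds for all data. It takes the place of any conditioning assumption.

### 2.2 Filter banks with one pair of modes

For $|a|<1$ and $n\ge1$, define the bank
$$\mathcal L(a,n)=\left\{\frac{p(z)}{(1-az)^n(1-\bar az)^n}:\ p\text{ a real polynomial of degree at most }2n\right\}.$$
Write $\mathcal L_{\mathbb C}(a,n)$ for its complex span.

A row vector of filters from $\mathcal L(a,n)$ is an LDS with $2n+1$ states, however many inputs it has. To see this, take $\mathcal L(a,n)$ as the state space, with $Af=(f-f(0))/z$ and $Cf=f(0)$. Let the columns of $B$ be the entries of the row. The eigenvalues of $A$ lie in $\{a,\bar a,0\}$.

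For $q\ge0$, divide the unit circle into $2^q$ equal arcs, called the *cells* of level $q$. A cell $Q$ has scale $\ell_Q=2^{-q}$ and midpoint $\zeta_Q$, and we set $a_Q=(1-\ell_Q)\zeta_Q$. With $q_*=\lceil\log_2T\rceil$, let
$$\mathcal A=\{a_Q:\ Q\text{ has level less than }q_*\}.$$
This grid has fewer than $2T$ points, each of modulus at most $1-1/T$.

## 3 Cascade Distillation

The only parameter of the algorithm is a state budget.

**Algorithm 1: Cascade Distillation**

*Input:* trajectories $(u,y)$ and an integer budget $S\ge3$.

Start from the zero model, with rollout $\hat y=0$. While the model has fewer than $S$ states, do the following.

1. **Regression.** Put $\xi=y-\hat y$. For each $a\in\mathcal A$ and each $n\ge1$ with $2n+1\le S$, let $V(a,n)$ be the span of the scalar signals $fs$, where $f\in\mathcal L(a,n)$ and $s$ is a coordinate of $u$ or of $\hat y$. Project each coordinate of $\xi$ onto $V(a,n)$.
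2. **Selection.** Choose $a$, $n$ and a unit vector $c\in\mathbb R^{d_y}$ for which
$$\frac{\|\mathrm{Proj}_{V(a,n)}(c^\top\xi)\|^2}{2n+1} \tag{3.1}$$
is at least half of its maximum.
3. **New layer.** Replace $\hat y$ by $\hat y+c\,\mathrm{Proj}_{V(a,n)}(c^\top\xi)$. This adds $2n+1$ states.
4. **Readout.** Replace $\hat y$ by $W\hat y$, where the matrix $W$ minimizes $\|y-W\hat y\|$. This adds no states.

*Output:* the resulting LDS $\widehat G$.

**Theorem 3.1 (Near-minimal LDS from arbitrary data).** *There is an absolute constant $c_0$ with the following property. On any data with $\|u\|,\|y\|\le1$, Algorithm 1 uses $\mathrm{poly}(M,T,d_u,d_y,S)$ arithmetic operations. It returns an LDS $\widehat G$ with fewer than $2S$ states and spectral radius at most $1-1/T$. For all $k\ge1$, $\Gamma\ge1$ and $\varepsilon\in(0,1)$ such that*
$$S\ge c_0\,k\log^7(2kT\Gamma/\varepsilon),$$
*it satisfies*
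$$\mathcal E(\widehat G)\le\inf_{G\in\mathcal G(k,\Gamma)}\mathcal E(G)+\varepsilon .$$

To explain the proof, let $e=Gu-\hat y$ be the difference between a comparator and the current model. We want to write $e$ as a sum of admissible layers whose total energy is not much larger than $\|e\|^2$. Partial fractions cannot do this, because on ill-conditioned inputs the individual modes can be huge and cancel each other.

We instead multiply $e$ by bounded filters $\psi_\alpha$ that sum to the identity. By (2.1), the pieces $\psi_\alpha e=(\psi_\alpha G)u-\psi_\alpha\hat y$ have controlled energy. A piece is an admissible layer if both $\psi_\alpha$ and $\psi_\alpha G$ lie in one small bank. The next theorem supplies such filters.

**Theorem 3.2 (Causal localization).** *Let $\gamma,\delta\in(0,1)$ and $\Gamma^\circ\ge1$. Let*
$$G^\circ(z)=\sum_{i=1}^k\frac{v_ib_i^*}{1-\lambda_iz},\qquad|\lambda_i|\le1-\gamma,\quad\|v_i\|\le1,\quad\sum_i\|b_i\|\le\Gamma^\circ, \tag{3.2}$$
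*with complex coefficients, and put $\Lambda=\log(2kT\Gamma^\circ/(\gamma\delta))$. Then there exist*

- *an orthogonal projector $\Pi_0$ with $\Pi_0G^\circ=0$,*
- *a filter $\Xi$, analytic on the closed unit disk, such that $z^T$ divides $\Xi-I$, and*
- *finitely many unit vectors $c_\alpha\in\mathbb C^{d_y}$ and row filters $\psi_\alpha,h_\alpha$ with entries in $\mathcal L_{\mathbb C}(a_\alpha,n_\alpha)$, where $a_\alpha\in\mathcal A$,*

*such that:*

1. $\big\|\Xi-\Pi_0-\sum_\alpha c_\alpha\psi_\alpha\big\|_\infty\le\delta$;
2. $\sum_\alpha\|\psi_\alpha G^\circ-h_\alpha\|_\infty\le\delta$;
3. $\sum_\alpha\psi_\alpha(z)^*\psi_\alpha(z)\preceq\kappa I$ *for $|z|=1$, where* $1\le\kappa=O(\Lambda^2)$;
4. $\sum_\alpha(2n_\alpha+1)\le N$, *where* $1\le N=O(k\Lambda^4)$.

Appendix A derives Theorem 3.1 from Theorem 3.2, and Appendix B proves Theorem 3.2.

## 4 Consequences: new trajectories, observers and lower bounds

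The proofs for this section are in Appendix C.

### 4.1 Rollouts on new trajectories

Suppose the $M$ trajectories are independent draws from a distribution with $\|u_t\|,\|y_t\|\le1$. Dependence within a trajectory is unrestricted. Let $\mathcal R(G)$ be the expected rollout error on a new trajectory. Let $\mathcal R_{\rm clip}(G)$ be the same error when each prediction is truncated coordinatewise to $[-1,1]$ and then projected onto the unit ball. Clipping does not affect the recurrence.

**Corollary 4.1.** *With $S$ as in Theorem 3.1,*
$$\mathbb E\,\mathcal R_{\rm clip}(\widehat G)\le\inf_{G\in\mathcal G(k,\Gamma)}\mathcal R(G)+\varepsilon+O\left(\sqrt{\frac{S(d_u+d_y)\log(2MTd_y)}{M}}\right).$$

### 4.2 Observers, lifted features and spectral filtering

The inputs are arbitrary, so Theorem 3.1 also covers other objectives.

- With input $(u_t,y_{t-1})$, rescaled, $\mathcal E$ is the teacher-forced error. The comparators then include all $k$-state Luenberger observers and steady-state Kalman predictors with bounded impulse response. Neither $Q_\star$ nor $\lambda_{\max}(F)$ appears.
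- With input $\varphi(x_0)$ at time zero and no input afterwards, the comparators are $k$-dimensional Koopman models with a linear encoder on the dictionary $\varphi$. They are scored by multi-step error, and the state count is independent of the size of the dictionary.

We also retain the dimension-free guarantee of spectral filtering.

**Corollary 4.2.** *Let $d=\min(d_u,d_y)$ and $L=\log(2kdT\Gamma/\varepsilon)$. A budget $S=O((k+dL^2)L^7)$ gives $\mathcal E(\widehat G)\le\mathcal E(G+G')+\varepsilon$ for every $G\in\mathcal G(k,\Gamma)$ and every LDS $G'$, of any dimension, with $A'$ symmetric, $\|A'\|\le1$ and $\|B'\|\|C'\|\le\Gamma$.*

### 4.3 Lower bounds

**Proposition 4.3.**

(a) *There are data on which every LDS within $\varepsilon$ of the optimum over $\mathcal G(k,1)$ has at least $(1-\varepsilon)k$ states.*

(b) *Suppose a fixed linear space of scalar filters contains, for all data, a filter within $\varepsilon$ of the optimum over $\mathcal G(2,1)$. Then its dimension is at least $(1-\varepsilon)T$.*

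## 5 Conclusion

With a polylogarithmic factor of extra states, the global optimum of the output-error problem can be matched in polynomial time on arbitrary data. The algorithm uses only least squares and leading eigenvectors.

The guarantee is relative: the error is small only if some compact LDS simulates the system well. It treats the inputs as given, so it does not cover the distribution shift that occurs when a cloned policy drives its own environment. The result is also asymptotic. We count arithmetic operations, have not optimized the constants or the exponent $7$, and report no experiments. The main remaining question is whether $O(k)$ states suffice in polynomial time.

## References

[1] L. Ljung. *System Identification: Theory for the User*. Prentice Hall, 1999.

[2] L. Galanti, D. Shah, S. Fortgang, E. Hazan. Spectral distillation: from nonlinear dynamics to linear state-space models. arXiv:2608.05416.

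[3] S. Oymak, N. Ozay. Non-asymptotic identification of LTI systems from a single trajectory. ACC, 2019.

[4] A. Bakshi, A. Liu, A. Moitra, M. Yau. A new approach to learning linear dynamical systems. STOC, 2023.

[5] M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. *JMLR*, 2018.

[6] M. Tobenkin, I. Manchester, A. Megretski. Convex parameterizations and fidelity bounds for nonlinear identification and reduced-order modelling. *IEEE Trans. Automat. Control*, 2017.

[7] E. Hazan, K. Singh, C. Zhang. Learning linear dynamical systems via spectral filtering. NeurIPS, 2017.

[8] D. Shah, S. Fortgang, S. Druchyna, E. Hazan. SpectraLDS: provable distillation for linear dynamical systems. 2025.

[9] E. Hazan, H. Lee, K. Singh, C. Zhang, Y. Zhang. Spectral filtering for general linear dynamical systems. NeurIPS, 2018.

[10] E. Dogariu, A. Brahmbhatt, E. Hazan. Universal learning of nonlinear dynamics. arXiv:2508.11990.

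[11] A. Marsden, E. Hazan. The power of second order methods for sequence preconditioning. arXiv:2605.08390.

[12] Y. Ran-Milo, A. Assos, E. Hazan. A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050.

[13] U. Ghai, H. Lee, K. Singh, C. Zhang, Y. Zhang. No-regret prediction in marginally stable systems. COLT, 2020.

[14] C.-F. Pai, Y. Zheng. Online nonstochastic prediction: logarithmic regret via predictive online least squares. arXiv:2605.04364.

[15] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control*, 1984.

[16] O. M. Agudelo, C. Vermeersch, B. De Moor. Globally optimal $H_2$-norm model reduction: a numerical linear algebra approach. *IFAC-PapersOnLine*, 2021.

[17] Scalar $H_\infty$ rational approximation is NP-hard. arXiv:2612.46146.

[18] P. Shah, B. Bhaskar, G. Tang, B. Recht. Linear system identification via atomic norm regularization. CDC, 2012.

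[19] W. Mi, T. Qian. Frequency-domain identification: an algorithm based on an adaptive rational orthogonal system. *Automatica*, 2012.

[20] B. Wahlberg. System identification using Kautz models. *IEEE Trans. Automat. Control*, 1994.

[21] S. Fahlman, C. Lebiere. The cascade-correlation learning architecture. NeurIPS, 1989.

[22] S. Shalev-Shwartz, N. Srebro, T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 2010.

[23] J. Banks, A. Kulkarni, S. Mukherjee, N. Srivastava. Gaussian regularization of the pseudospectrum and Davies' conjecture. *Comm. Pure Appl. Math.*, 2021.

[24] A. Nehorai. A minimal parameter adaptive notch filter with constrained poles and zeros. *IEEE Trans. ASSP*, 1985.

[25] V. P. Potapov. The multiplicative structure of $J$-contractive matrix functions. *Trudy Moskov. Mat. Obshch.*, 1955.

[26] Z. Harchaoui, A. Juditsky, A. Nemirovski, D. Ostrovsky. Adaptive recovery of signals by convex optimization. COLT, 2015.

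[27] A. G. Vitushkin. The analytic capacity of sets in problems of approximation theory. *Russian Math. Surveys*, 1967.

[28] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

## A Proof of Theorem 3.1

We replace the comparator by a diagonal one and then use Theorem 3.2 to show that every iteration makes progress. Throughout, $L=\log(2kT\Gamma/\varepsilon)$.

**Step 1: Size, stability and running time.** A new layer is driven by $u_t$ and by the current output $Cx_t=CAx_{t-1}+CBu_t$. The enlarged model is therefore an LDS with a block lower-triangular transition matrix. By Section 2.2, its eigenvalues have modulus at most $1-1/T$. There are at most $S$ iterations, and the last adds at most $S$ states.

Each iteration solves polynomially many least-squares problems. For fixed $(a,n)$, the numerator of (3.1) is a positive semidefinite quadratic form in $c$. Running $O(\log 2d_y)$ power iterations from each coordinate vector finds a $c$ attaining half of its maximum.

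The error never increases, so $\|\xi\|\le\|y\|\le1$ throughout. It thus suffices to treat a comparator $G\in\mathcal G(k,\Gamma)$ with $\mathcal E(G)\le1$.

**Step 2: A diagonal comparator.** We use the following result [23, Theorem 1.1]. For $A_0\in\mathbb C^{k\times k}$ and $s\in(0,1)$, there is a matrix $E$ with $\|E\|\le s\|A_0\|$ such that $A_0+E$ has an eigenvector matrix of condition number at most $4k^{3/2}(1+1/s)$.

Put $\gamma=\varepsilon/(12T^2\Gamma)$ and $\rho=1-\gamma$. Let $\mathcal X\subset\ell^2(\mathbb C^{d_y})$ be spanned by the sequences $(\rho^tG_tw)_{t\ge0}$, $w\in\mathbb C^{d_u}$, and all their backward shifts. Every element has the form $(\rho^tCA^tx)_t$, so $\dim\mathcal X\le k$.

Let $A_0$ be the backward shift on $\mathcal X$, let $C_0$ be evaluation at $t=0$, and let $B_0w=(\rho^tG_tw)_t$. Then
$$\|A_0\|,\|C_0\|\le1,\qquad\|B_0\|\le\Gamma/\sqrt\gamma,\qquad C_0A_0^tB_0=\rho^tG_t .$$
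Apply the cited result with $s=\gamma^{3/2}$, and set
$$A_1=\frac{\rho(A_0+E)}{1+s},\qquad G^\circ_t=C_0A_1^tB_0 .$$
We have $\|A_1\|\le\rho$ and $\|A_1-\rho A_0\|\le2s$. Diagonalizing $A_1$ puts $G^\circ$ in the form (3.2), with $\Gamma^\circ=8k^{5/2}\Gamma\gamma^{-2}$. Moreover,
$$\|G^\circ_t-G_t\|\le 2st\,\Gamma/\sqrt\gamma+(1-\rho^{2t})\Gamma\le4\gamma t\Gamma .$$
Summing over $t<T$ gives $\|G^\circ u-Gu\|\le\varepsilon/6$. Since $\mathcal E(G)\le1$,
$$\mathcal E(G^\circ)\le\mathcal E(G)+\varepsilon/2. \tag{A.1}$$
The filter $G^\circ$ may be complex, and is used only in the analysis. Apply Theorem 3.2 to it with $\delta=\varepsilon/24$. Then $\Lambda=O(L)$, so for large $c_0$,
$$S\ge32N\kappa\log(2/\varepsilon)\ge N. \tag{A.2}$$
In particular, the algorithm examines every bank $(a_\alpha,n_\alpha)$.

**Step 3: Progress in one iteration.** At the start of an iteration, let $g$ be the maximum of (3.1), and let $\Delta=\|\xi\|^2-\mathcal E(G^\circ)$. We claim that
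$$\Delta>\varepsilon/2\quad\Longrightarrow\quad g\ge\frac{\Delta}{16N\kappa}. \tag{A.3}$$

Put $e=G^\circ u-\hat y$ and $\sigma=\mathrm{Re}\langle\xi,e\rangle$. Then $\Delta=2\sigma-\|e\|^2$, which gives
$$\varepsilon/4<\sigma\le\|e\|<2,\qquad\sigma\ge\sqrt\Delta\,\|e\| .$$
Define the scalar signals $w_\alpha=h_\alpha u-\psi_\alpha\hat y$. Each lies in the complex span of $V(a_\alpha,n_\alpha)$. Property 2 and (2.1) give
$$\sum_\alpha\|w_\alpha-\psi_\alpha e\|\le\delta .$$

Since $z^T$ divides $\Xi-I$, we have $\Xi e=e$. Property 1 therefore gives
$$\Big\|e-\Pi_0e-\sum_\alpha c_\alpha w_\alpha\Big\|\le\delta\|e\|+\delta\le3\delta\le\sigma/2 .$$
Every coordinate of $\xi$ is orthogonal to every coordinate of $\hat y$. This holds initially because $\hat y=0$, and later because of the readout step. Hence $\xi$ is orthogonal to $\Pi_0e=-\Pi_0\hat y$, and
$$\sigma/2\le\sum_\alpha|\langle\xi,c_\alpha w_\alpha\rangle| .$$

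The real linear map $c\mapsto\mathrm{Proj}_{V(a_\alpha,n_\alpha)}(c^\top\xi)$ has norm at most $\sqrt{g(2n_\alpha+1)}$, and so does its complexification. By Cauchy–Schwarz and property 4,
$$\sigma/2\le\sum_\alpha\sqrt{g(2n_\alpha+1)}\,\|w_\alpha\|\le\sqrt{gN}\Big(\sum_\alpha\|w_\alpha\|^2\Big)^{1/2}.$$
Now apply (2.1) to the matrix whose rows are the $\psi_\alpha$. By property 3,
$$\Big(\sum_\alpha\|w_\alpha\|^2\Big)^{1/2}\le\sqrt\kappa\,\|e\|+\delta\le2\sqrt\kappa\,\|e\| .$$
Thus $\sqrt\Delta\,\|e\|\le\sigma\le4\sqrt{gN\kappa}\,\|e\|$, which proves (A.3).

**Step 4: Combine.** A layer with $m$ states lowers the error by at least $mg/2$. While $\Delta>\varepsilon/2$, it therefore multiplies $\Delta$ by at most $\exp(-m/(32N\kappa))$.

Initially $\Delta\le1$. If $\Delta>\varepsilon/2$ at termination, then this held throughout, and so $\Delta\le\exp(-S/(32N\kappa))$. By (A.2) this is at most $\varepsilon/2$, a contradiction. Hence $\mathcal E(\widehat G)\le\mathcal E(G^\circ)+\varepsilon/2$, and (A.1) completes the proof. $\square$

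## B Proof of Theorem 3.2

For each cell we construct a bounded filter that cancels the nearby poles of $G^\circ$ and agrees with the identity for a long initial time. We then glue these filters with frequency windows. The windows are not causal, but the initial delay makes every resulting piece causal.

Let $p_i=1/\lambda_i$, with $p_i=\infty$ if $\lambda_i=0$. Put $J=\lceil\log_2k\rceil+1$ and $D=\lceil c_1\Lambda\rceil$, where $c_1\ge1$ is an absolute constant fixed at the end. Call a quantity *moderate* if it is at most $(De^\Lambda)^{O(1)}$. Call it *negligible* if it is at most $2^{-D}$ times a moderate quantity. The implied constants in these two definitions do not depend on $c_1$. We write $\Pi_E$ for the orthogonal projector onto a subspace $E$.

**Step 1: A matrix notch filter.** The following lemma cancels $j$ modes while keeping most output directions analytic in a large disk. This is why the total order is nearly linear in $k$ for any number of channels.

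**Lemma B.1.** *Let $(\mu_i,v_i)$ be $j\le k$ pairs with $|\mu_i|<1$ and $v_i\in\mathbb C^{d_y}$. There are a rational matrix function $P$ and subspaces $E_0\supseteq E_1\supseteq\dots\supseteq E_J=\{0\}$ such that:*

- (a) *$\dim E_b\le2j2^{-b}$ for all $b$, and every $v_i$ lies in $E_0$.*
- (b) *$P(0)=I$ and $\Pi_{E_0^\perp}P=\Pi_{E_0^\perp}$.*
- (c) *For $1\le b\le J$, the function $\Pi_{E_b^\perp}P$ is analytic on the disk $|z|\le1+2^{-b-1}$, with norm at most $3\sqrt J$. If $1/\mu_i$ lies in this disk, the value of the function there annihilates $v_i$.*

*Proof.* Fix $1\le b\le J$ and put $w=2^{-b}$. Define
$$\nu_i(z)=\frac{1-\mu_iz}{1+w-\mu_iz}.$$
On the disk $|z|\le1+w/2$ we have $\mathrm{Re}(1-\mu_iz)\ge-w/2$, so $|\nu_i(z)|\le1$.

Start from $\chi=I$ and process the pairs in order. If $1/\mu_i$ lies in the disk and $\chi(1/\mu_i)v_i\ne0$, let $\Pi$ be the projector onto that vector, and replace $\chi$ by
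$$(I-\Pi+\nu_i\Pi)\,\chi .$$
Each new factor is an analytic contraction on the disk. It creates the required zero and preserves the earlier ones. The final product $\chi_b$ is therefore a contraction on the disk, and $\chi_b(1/\mu_i)v_i=0$ whenever $1/\mu_i$ lies there.

Each factor has determinant $1/(1+w)$ at zero, so $|\det\chi_b(0)|\ge e^{-wj}$. All singular values of $\chi_b(0)$ are at most one, so at most $wj$ of them are below $1/e$. Let $F_b$ be the span of the corresponding right singular vectors. Then
$$\dim F_b\le j2^{-b},\qquad\|\Pi_{F_b^\perp}\chi_b(0)^{-1}\|\le e .$$
In particular $F_J=\{0\}$.

Set $E_b=F_b+\dots+F_J$ for $b\ge1$, and $E_0=E_1+\mathrm{span}\{v_i\}$. This gives (a). Let $W_b$ be the orthogonal complement of $E_b$ in $E_{b-1}$, and define
$$P(z)=\Pi_{E_0^\perp}+\sum_{b=1}^J\Pi_{W_b}\chi_b(0)^{-1}\chi_b(z).$$
Property (b) is immediate.

The function $\Pi_{E_b^\perp}P$ consists of the first term and the summands of index at most $b$. These are analytic on the stated disk and have the required zeros. Their ranges are orthogonal, so the squared norm of their sum is at most $1+e^2J\le9J$. This proves (c). $\square$

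Taking $b=J$ shows that $\|P\|_\infty\le3\sqrt J$.

**Step 2: Frequency windows.** Let $Q$ be a cell of level $q\le q_*$, and put $m=2^q$. With $f(z)=m^{-1}\sum_{t<m}z^t$, define
$$\theta_Q(z)=\frac{\int_{e^{is}\in Q}\big(f(ze^{-is})f(e^{is}/z)\big)^D\,ds}{\int_0^{2\pi}|f(e^{is})|^{2D}\,ds}.$$
This is a Laurent polynomial whose exponents are less than $Dm$ in absolute value. On the unit circle, the windows of one level are nonnegative and sum to one.

The polynomial $f^D$ has at most $Dm$ coefficients, and they sum to one. By Parseval's identity, the denominator is at least $2\pi/(Dm)$.

Suppose $1\le|z|\le1+1/(Dm)$. Then $|f(1/z)|\le1$ and $|f(z)|\le e^{1/D}$. If also $|z-1|\ge8/m$, then
$$|f(z)|\le\frac{1+e}{m|z-1|}\le\frac12 .$$
Every point of $Q$ is within $\pi\ell_Q$ of $\zeta_Q$. Consequently:

> **(W)** On $1\le|z|\le1+\ell_Q/D$, the window $\theta_Q(z)$ is moderate. It is negligible there if $|z-\zeta_Q|\ge12\ell_Q$.

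**Step 3: Telescoping over time scales.** Let $Q_0$ be the cell of level zero, and put $\mathcal I(Q_0)=\{1,\dots,k\}$. For every other cell, put
$$\mathcal I(Q)=\{i:\ |p_i-\zeta_Q|\le60\ell_Q\}.$$
Write $j_Q=|\mathcal I(Q)|$. A disk of radius $60\ell_Q$ contains $O(1)$ midpoints of the level of $Q$. Hence $\sum_Qj_Q=O(k)$ at each level.

For a cell $Q$ of level $q$, let $\tau_q=4D2^q$. Apply Lemma B.1 to the pairs $(\lambda_i^{\tau_q},v_i)$ with $i\in\mathcal I(Q)$. This gives $P_Q$ and subspaces $E_b(Q)$. Set
$$X_Q(z)=P_Q(z^{\tau_q}).$$
Then $z^{\tau_q}$ divides $X_Q-I$.

Define $\Xi=\sum_Q\theta_QX_Q$, summed over the cells of level $q_*$. Since $\Xi-I=\sum_Q\theta_Q(X_Q-I)$, this function is analytic on the closed unit disk, and $\Xi-I$ vanishes at zero to order at least $3D2^{q_*}\ge T$.

For cells $Q,Q'$ of levels $q$ and $q+1$, where $0\le q<q_*$, put
$$\Phi_{Q,Q'}=\theta_Q\theta_{Q'}(X_{Q'}-X_Q).$$
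The product of the windows has a pole of order less than $3D2^q$ at zero, and the last factor vanishes there to order at least $4D2^q$. So $\Phi_{Q,Q'}$ is analytic at zero. Since the windows of each level sum to one,
$$\Xi=X_{Q_0}+\sum_{Q,Q'}\Phi_{Q,Q'} . \tag{B.1}$$

Call a pair *near* if $|\zeta_Q-\zeta_{Q'}|<18\ell_Q$. Each cell belongs to $O(1)$ near pairs. For any other pair, (W) shows that one of the two windows is negligible at each point of the unit circle. There are $O(T^2)$ pairs, so those that are not near make a negligible total contribution to (B.1).

**Step 4: Splitting into rows.** Put $\Pi_0=\Pi_{E_0(Q_0)^\perp}$. By Lemma B.1(a), $\Pi_0G^\circ=0$.

For each $1\le b\le J$, choose an orthonormal basis of $E_{b-1}(Q_0)\ominus E_b(Q_0)$. To each basis vector $c$, attach the row $\phi=c^*X_{Q_0}$, the cell $Q_0$ and the index $b$. By Lemma B.1(b), $X_{Q_0}=\Pi_0+\sum c\phi$.

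For a near pair, put $\widetilde E_b=E_b(Q)+E_b(Q')$, and choose orthonormal bases of the spaces $\widetilde E_{b-1}\ominus\widetilde E_b$. To each basis vector $c$, attach the row $\phi=c^*\Phi_{Q,Q'}$, the cell $Q$ and the index $b$. By Lemma B.1(b), the range of $\Phi_{Q,Q'}$ lies in $\widetilde E_0$. Hence $\Phi_{Q,Q'}=\sum c\phi$.

Index all these rows by $\alpha$. Step 3 shows that
$$\Big\|\Xi-\Pi_0-\sum_\alpha c_\alpha\phi_\alpha\Big\|_\infty\quad\text{is negligible}. \tag{B.2}$$
On the unit circle, $\sum\theta_Q^2\theta_{Q'}^2\le1$ at each level, and $\|X_Q\|\le3\sqrt J$. Therefore
$$\sum_\alpha\phi_\alpha^*\phi_\alpha\preceq O(Jq_*)\,I. \tag{B.3}$$
A near pair has at most $4(j_Q+j_{Q'})2^{-b}$ rows of index $b$, and $X_{Q_0}$ has at most $4k2^{-b}$. Writing $b_\alpha$ for the index of row $\alpha$, we get
$$\sum_\alpha2^{b_\alpha}=O(kJq_*). \tag{B.4}$$

Now fix a row $\phi$ with cell $Q$ and index $b$. Write $\ell=\ell_Q$ and
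$$\eta=\frac{2^{-b}\ell}{32D}.$$
Note that $1/\eta$ is moderate. We claim:

- **(R1)** $\phi$ is analytic on $|z|\le1+\eta$.
- **(R2)** On $1\le|z|\le1+\eta$, the row $\phi(z)$ is moderate. It is negligible there if $|z-\zeta_Q|\ge12\ell$.
- **(R3)** $\phi(p_i)v_i$ is negligible whenever $|p_i|\le1+\eta$.

The delays involved satisfy $\tau\le8D/\ell$. So $|z|\le1+\eta$ implies
$$|z^\tau|\le\exp(2^{-b-2})\le1+2^{-b-1}.$$
The vector $c$ is orthogonal to the relevant spaces $E_b$. Hence Lemma B.1(c) and (W) give (R1) and (R2). For rows of $X_{Q_0}$, the second part of (R2) is vacuous.

For (R3), the rows of $X_{Q_0}$ give zero by Lemma B.1(c). For a near pair, if $|p_i-\zeta_Q|\ge12\ell$, use (R2). Otherwise $|p_i-\zeta_{Q'}|<30\ell=60\ell_{Q'}$, so $i\in\mathcal I(Q)\cap\mathcal I(Q')$. Then $\phi(p_i)v_i=0$, again by Lemma B.1(c).

**Step 5: Each row is close to one bank.** Keep the same row and put $a=a_Q\in\mathcal A$. Consider the concatenated row
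$$F(z)=\big[\,\phi(z),\ \ \phi(z)G^\circ(z)\,\big].$$

Choose $R\in[1+\eta/2,\,1+\eta]$ at distance at least $\eta/(4k+4)$ from every $|p_i|$. On the circle $|\zeta|=R$ we have $|1-\lambda_i\zeta|\ge\eta/(8k+8)$, so $G^\circ$ is moderate there. For $|z|=1$, Cauchy's formula gives
$$F(z)=\frac1{2\pi i}\oint_{|\zeta|=R}\frac{F(\zeta)}{\zeta-z}\,d\zeta+\sum_{|p_i|<R}\left[\,0,\ \ \frac{\phi(p_i)v_ib_i^*}{1-\lambda_iz}\,\right].$$
The sum is negligible by (R3), since $|1-\lambda_iz|\ge\gamma$. The part of the integral with $|\zeta-\zeta_Q|\ge12\ell$ is negligible by (R2).

On the remaining arc, $|1-\bar a\zeta|\le13\ell$. The function $\beta_a(z)=(z-a)/(1-\bar az)$ has modulus one on the unit circle, while on this arc
$$|\beta_a(\zeta)|^2-1=\frac{(1-|a|^2)(R^2-1)}{|1-\bar a\zeta|^2}\ge\frac{\eta}{169\,\ell}=\frac{2^{-b}}{5408\,D}.$$
With $n=2^{b+14}D^2$, it follows that $|\beta_a(\zeta)|^{-n}\le2^{-D}$.

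In the integral over the arc, replace $1/(\zeta-z)$ by
$$\frac{1-\big(\beta_a(z)/\beta_a(\zeta)\big)^n}{\zeta-z}.$$
For $|z|=1$, this changes the integral by a negligible amount. The new numerator vanishes at $z=\zeta$, so the new kernel is a polynomial in $z$ of degree less than $n$, divided by $(1-\bar az)^n$. It therefore lies in $\mathcal L_{\mathbb C}(a,n)$.

The modified integral is thus a row $[\psi,h]$ with entries in $\mathcal L_{\mathbb C}(a,n)$. Both $\|\psi-\phi\|_\infty$ and $\|h-\phi G^\circ\|_\infty$ are negligible. Since $\|G^\circ\|_\infty\le\Gamma^\circ/\gamma$, so is $\|\psi G^\circ-h\|_\infty$.

**Step 6: Combine.** By (B.4), the number of rows is moderate. The errors of Step 5 therefore remain negligible when summed over all rows. Choose $c_1$ so large that these sums and the error in (B.2) are each at most $\delta/2$. This gives properties 1 and 2.

Property 3 follows from (B.3) and the triangle inequality, with $\kappa=O(Jq_*)=O(\Lambda^2)$. Finally, (B.4) gives
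$$\sum_\alpha(2n_\alpha+1)=O(kJq_*D^2)=O(k\Lambda^4),$$
which is property 4. $\square$

## C Proofs for Section 4

**Proof of Corollary 4.1.** A generic real matrix is similar to a real tridiagonal one. By continuity, it suffices to prove uniform convergence over models with $2S$ states and tridiagonal $A$. These have $r=O(S(d_u+d_y))$ parameters.

On a fixed sample, each of the $MTd_y$ predicted coordinates is a polynomial of degree at most $T+1$ in the parameters. Compare each coordinate with every point of a grid of spacing $1/(Md_y)$ in $[-1,1]$. Warren's theorem, in the form given in [28], states that $s\ge r$ polynomials of degree at most $d$ in $r$ variables have at most $(8eds/r)^r$ sign patterns. Our comparisons therefore have at most $(2MTd_y)^{O(r)}$ outcomes.

Two models with the same outcome have clipped predictions within $1/M$ of each other. Their losses on each trajectory then differ by at most $4/M$, and all losses lie in $[0,4]$. Symmetrization and the maximal inequality for a finite class bound the expected uniform deviation by $O\big(\sqrt{r\log(2MTd_y)/M}\big)$.

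Clipping does not increase the empirical error, because it projects onto convex sets containing $y_t$. Apply Theorem 3.1 and use $\mathbb E\inf_G\mathcal E(G)\le\inf_G\mathcal R(G)$. $\square$

**Proof of Corollary 4.2.** We may assume $\mathcal E(G+G')\le1$. Multiply $A'$ by $1-\gamma$, where $\gamma=\varepsilon/(12T^2\Gamma)$. This changes the rollout by at most $\varepsilon/12$.

For each eigenvalue $\lambda\in[0,1-\gamma]$, choose $a=1-2^{-q}$ with $a\le\lambda\le(1+a)/2$. For negative eigenvalues, reflect this choice. Then $|\beta_a(\lambda)|\le1/2$, and only $O(L)$ values of $a$ occur. In the spectral decomposition of $G'$, replace $1/(1-\lambda z)$ by
$$\frac{1-\big(\beta_a(\lambda)\beta_a(z)\big)^n}{1-\lambda z}\in\mathcal L(a,n).$$
Since $A'$ is symmetric, the error in $\|\cdot\|_\infty$ is at most $2^{-n}\Gamma/\gamma$. This is at most $\varepsilon/12$ for some $n=O(L)$.

The entries of the new filter lie in a common space of dimension $O(L^2)$ that is invariant under $f\mapsto(f-f(0))/z$. Realizing the filter row by row, or column by column, takes $O(dL^2)$ states. Adding $G$ gives a member of $\mathcal G(k+O(dL^2),3\Gamma)$ with error at most $\mathcal E(G+G')+\varepsilon/2$. Apply Theorem 3.1 with accuracy $\varepsilon/2$. $\square$

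**Proof of Proposition 4.3.** (a) Take $M=d_u=d_y=k$, and let $u^m_t=y^m_t$ be the $m$th coordinate vector. The identity system has zero error. The predictions of an LDS with $s$ states lie in a subspace of dimension at most $s$, so its error is at least $1-s/k$.

(b) Take one trajectory with $u_0=\sqrt T$ and $u_t=0$ afterwards. Let $y$ range over the real Fourier basis of $\mathbb R^T$, normalized so that $\|y\|=1$. Each such $y$ is generated exactly by a member of $\mathcal G(2,1)$. A space of filters of dimension $s$ produces outputs in a fixed subspace of dimension at most $s$. Its best error, averaged over the $T$ choices of $y$, is at least $1-s/T$. $\square$
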